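# Fluid Limits and Equivalence of Ensembles for Bike Sharing Systems with Reversible Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bike sharing system with non-Poisson users is a closed queueing network that in general has no product form. We determine its behavior as the number of stations grows while their capacities stay bounded. The user streams are independent and stationary, for example renewal. Riding times have bounded densities that are positive on a half-line. The routing matrix is reversible and governs both first and later returns. Apart from uniform bounds on the data, the only condition on the geometry is that the network does not split into small, nearly isolated clusters. We prove that, on average over stations and time, the closed system agrees with a family of locally computable open networks indexed by one scalar, the fugacity. On every diverging time scale, the fugacity solves a deterministic nonlinear heat equation on the routing graph. In the long run it is a single constant fixed by the fleet size. If the largest routing probability tends to zero, the stations behave as if their returns were Poisson, and for renewal users the probabilities of empty and full stations are explicit.

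**Keywords:** Bike sharing systems, closed queueing network, fluid limit, equivalence of ensembles, Poisson hypothesis.

## 1 Introduction

A large bike sharing system has many stations, each with a modest number of docks. Service fails when a user meets an empty station or a rider meets a full one. The operator needs to know how often this happens at each station, and how the answer depends on the fleet size.

Li, Qian and Fan [1] posed this problem for renewal user arrivals and general riding times. Their model is a closed network in which bikes are the customers and a rider who meets a full station is deflected to another one. They studied a fixed number of stations with growing capacities. We study many stations with bounded capacities. The difficulty is that the stationary law is unknown and the stations need not be exchangeable. Related work falls into three groups.

**(a)** With Poisson users, product forms are available: see George and Xia [2] and, for finite capacities with rerouting, Economou and Fakinos [3]. From a product form one can derive the *equivalence of ensembles*: a large closed network looks locally like an open one, whose load is set by a single parameter. See Malyshev and Yakovlev [4] and, for vehicle sharing, Fricker and Tibi [5]. The latter is the closest antecedent of this paper.

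**(b)** Mean-field limits for bike sharing are given by Fricker and Gast [6] and Tao and Pender [7]. Mohamed [8] treats Poisson users in a spatial model whose trips span the city. For non-exponential service, the *Poisson hypothesis* asserts that the nodes of a large network see Poisson input. It was established for mean-field networks by Stolyar [9] and by Rybko and Shlosman [10, 11]. For a fixed number of Markovian stations in heavy traffic, see Alwan and Ata [12].

**(c)** When invariant laws are unknown, coupling can show that they are ordered, but it does not show that every density has an ergodic one. This gap appears for tandem queues in Mairesse and Prabhakar [13] and for particle systems in Bahadoran et al. [14]. It leaves room for a large closed network to separate into regions of high and low throughput. Ruling out such a separation, for reversible routing, is the central step below.

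**Contributions of this paper:** Under assumptions (A1)–(A5) of Section 2, we obtain three results.

First, we prove an equivalence of ensembles that uses no product form, exchangeability or lattice structure (Theorems 1 and 3). It covers complete graphs, irregular street networks, trees and paths alike.

Second, we prove a fluid limit, together with a pathwise local equilibrium, on every time scale that tends to infinity (Theorem 2).

Third, we prove the long-run Poisson hypothesis for station occupancies whenever the largest routing probability tends to zero, however slowly the routing chain mixes (Theorem 4).

To our knowledge, these conclusions were not known for closed networks without product form on general graphs. Our assumptions restrict the model of [1]: routing is reversible, deflected riders use the same routing matrix as renters, and riding times have densities with unbounded support. The errors are averaged over stations and time, and we give no rate of convergence.

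The proofs borrow several ideas. Annihilating discrepancies come from Liggett [15], Rezakhanlou [16], and Mountford and Prabhakar [17]. The $H^{-1}$ energy method was used for particle and interface models by Chang and Yau [18], Funaki and Spohn [19], and Gravner and Quastel [20]. Subtracting a stochastic convolution is a standard device for stochastic PDEs [21]. The new step, in Section 5, compares open networks with different removal probabilities across a band of the routing spectrum that carries little variance.

**Organization of this paper:** Section 2 states the model. Section 3 builds the closed and open networks on one probability space, and Section 4 compares them. Section 5 treats the open networks, and Section 6 proves the fluid limit and the equivalence of ensembles. Section 7 derives performance measures, and Section 8 concludes.

**Useful notation:** Products and quotients of vectors are coordinatewise, and a scalar also denotes a constant vector. For the routing matrix $P$ and the weights $\pi_i$ of Section 2, put

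$$\langle f,g\rangle=\frac1N\sum_i\pi_if_ig_i,\qquad L=I-P,\qquad L_\delta=I-(1-\delta)P .$$

The operator $L$ is self-adjoint with spectrum in $[0,2]$, and

$$\langle g,Lg\rangle=\frac1{2N}\sum_{i,j}\pi_ip_{ij}(g_i-g_j)^2 .$$

Its spectral projection on $[0,\mu]$ is $\Pi_\mu$. Convolution in time is denoted by $*$. Unless other arguments are shown, the positive constants $C,c$ depend only on $\kappa$, $f_*$ and $\theta_0$, which are introduced below.

## 2 Model Description

This section describes a sequence of systems indexed by the number $N\to\infty$ of stations. All data may depend on $N$, except a constant $\kappa\ge1$ and a positive continuous function $f_*$.

**(1) Stations and bikes (A1):** Station $i$ has $K_i$ docks, where $1\le K_i\le\kappa$. At time $0$ it holds $C_i\le K_i$ bikes, and the roads are empty. The fleet size is $M=\sum_iC_i$.

**(2) Arrival processes (A2):** Users arrive according to independent, simple, stationary point processes $U_i$ on $\mathbb R$, with

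$$\mathbb E\,U_i(0,1]^4\le\kappa,\qquad \mathbb P\{U_i(0,t]=0\}\le\kappa/t\quad(t>0).$$

A user rents a bike if there is one, and otherwise leaves.

**(3) Routing (A3):** A renter at $i$ rides to $j$ with probability $p_{ij}$. If $j$ is full, the rider is deflected to $k$ with probability $p_{jk}$, and so on until a dock is found. The matrix $P=(p_{ij})$ is irreducible, and

$$\pi_ip_{ij}=\pi_jp_{ji},\qquad 1/\kappa\le\pi_i\le\kappa .$$

In particular, $\sum_iP^k(i,j)\le\kappa^2$ for all $j$ and $k$.

**(4) Two classes of riding times (A4):** A *leg* is a ride along one road. It has class $d=1$ after a rental and class $d=2$ after a deflection. Riding times are independent, with densities $f^{(d)}_{ij}$ such that

$$f_{ij}^{(d)}\le\kappa,\qquad \int v^2f_{ij}^{(d)}(v)\,dv\le\kappa,\qquad f_{ij}^{(d)}(v)\ge f_*(v)\quad(v\ge\kappa).$$

Their means $m_{ij}^{(d)}$ are at least $1/(2\kappa)$. Put $m_i^{(d)}=\sum_jp_{ij}m_{ij}^{(d)}$.

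**(5) The large-scale condition (A5):** With $\sigma_N(T)=N^{-1}\operatorname{tr}(I+TL)^{-1}$,

$$\lim_{T\to\infty}\limsup_{N\to\infty}\sigma_N(T)=0 .$$

Here $\sigma_N(T)$ is the average probability that the routing chain is at its starting point after a geometric number of steps with mean $T$.

**Remark 1.** For a suitable $\kappa$, (A2) holds for stationary renewal processes with positive interarrival times whose means are bounded below and whose second moments are bounded above. Every gravity model, $p_{ij}\propto w_jh_{ij}$ with $h$ symmetric, is reversible.

Condition (A5) holds if $\max p_{ij}\to0$, since $\sigma_N(T)\le(1+T)^{-1}+\max p_{ij}$. It also holds if the roads with $p_{ij}\ge1/\kappa$ connect all stations. Indeed, those roads form a graph of bounded degree, which can be cut into connected pieces of between $k$ and $Ck$ stations. By the Poincaré inequality on each piece, $L$ has at most $N/k$ eigenvalues below $c/k^2$.

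## 3 The Closed and Open Queueing Networks

This section constructs the closed network and its open counterparts from the same random variables.

**(1) Itineraries:** Each user receives in advance an independent infinite *itinerary*. It consists of a path of the chain $P$, a riding time for each leg, and a uniform variable on $(0,1)$ for each leg. The first leg has class 1 and the others have class 2. A renter follows the itinerary until a dock is found.

Let $Q_i(t)$ be the number of bikes docked at $i$. Let $D_i^{(1)}$ and $D_i^{(2)}$ be the counting measures of rentals and deflections at $i$. Their sum $D_i$ counts *departures*. Let $J_i$ count *landings*, that is, ends of ridden legs at $i$. Almost surely, no two arrivals or landings are simultaneous.

The attributes of a leg affect nothing before it begins. Hence sums over departures of centered functions of these attributes are martingales, even conditionally on all user arrival times.

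**(2) The open networks:** For $\theta\ge0$ and $0<\delta\le1$, the network $O(\theta,\delta)$ has the same stations and users as the closed one, with two changes.

- A departing bike is removed at once if the uniform variable of its leg is at most $\delta$.
- New bikes are inserted on road $i\to j$ at Poisson rate $\delta\theta\pi_ip_{ij}$, as class 2 legs with their own itineraries. An insertion is not a departure, and the inserted leg is not subject to removal.

On each road, all insertion processes come from one Poisson process of (time, level) pairs, by keeping the levels below $\delta\theta$. We call $\theta$ the *fugacity*. In all estimates $\theta\le\theta_0$, where $\theta_0\ge2\kappa^3$ is fixed. The closed network is assigned $\delta=\theta=0$ and is frozen in its initial state for $t<0$.

**(3) Discrepancies:** Consider two networks, and mark the second by primes. A *positive discrepancy* is one of the $(Q_i-Q_i')^+$ surplus bikes at a station, or a leg being ridden only in the first network. Negative discrepancies are defined symmetrically.

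A user arrival, or the landing of a common leg, either acts identically in both networks or turns one surplus bike into a departure of the same sign. A discrepant leg that lands is deflected, or docks as a surplus bike, or cancels a surplus bike of the opposite sign. The last event is an *annihilation*.

Thus discrepancies are created only by insertions or removals made in just one network. In particular, the dynamics are monotone: adding bikes only adds docked bikes and ridden legs. The same rules give a comparison at one station:

> **(C)** If $Q_j'(t_0)=0$ and no negative leg lands at $j$ during $(t_0,t_1]$, then $Q_j\ge Q_j'$ and $D_j^{(d)}\ge D_j'^{(d)}$ on that interval, for $d=1,2$.

**Lemma 1.** *(i) Start $O(\theta,\delta)$ empty at time $-S$. As $S\to\infty$, it increases to a stationary network, which is nondecreasing in $\theta$. Its departure and landing rates at $i$ equal $\theta\pi_i$, and $\mathbb E\,D_i(0,1]^4\le C(\delta)$.*

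*(ii) In the closed network, $H^{-1}\,\mathbb E\int e^{-t/H}D_i(dt)\le C$ for all $i$ and $H\ge1$.*

**Proof:** (i) Regard users and landings of inserted legs as sources. Let $V_k$ count the sources whose itinerary survives $k$ further legs and is then at $i$ at a time in $(0,1]$, whether or not it is ridden. Given the sources, $V_k$ is a sum of independent Bernoulli variables. By Minkowski's inequality, (A2) and (A3), its conditional mean $\Lambda_k$ has $L^4$ norm at most $C(1-\delta)^k$. Therefore

$$\mathbb EV_k^4\le C\,\mathbb E(\Lambda_k+\Lambda_k^4)\le C(1-\delta)^k .$$

So $\sum_kV_k$, which bounds the number of events at $i$ in $(0,1]$, has fourth moment at most $C(\delta)$.

By monotonicity, the networks increase with $S$ and stabilize on bounded intervals. The limit is stationary. Its departure rates equal its landing rates and solve $z_j=\delta\theta\pi_j+(1-\delta)\sum_iz_ip_{ij}$. The unique solution is $z=\theta\pi$.

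(ii) Call the left side $z_i$. It is finite: since the fleet is finite and the densities are bounded, departure counts over unit intervals have bounded moments of all orders for fixed $N$. Departures from $j$ up to any time exceed landings by at most $\kappa$. Also, each riding time $V$ satisfies $\mathbb Ee^{-V/H}\le1-c/H$. Hence

$$z_j\le\kappa/H+(1-c/H)\sum_iz_ip_{ij}.$$

Divide by $\pi_j$, use reversibility, and maximize over $j$. ■

From now on, $O(\theta,\delta)$ means the stationary network. Its occupancies are $Q_i^{\theta,\delta}(t)$, with laws $\nu_i^{\theta,\delta}$.

**Definition 1.** The *equation of state* $\rho_i=\rho_i^\delta$ is defined by the following expectations in $O(\theta,\delta)$:

$$\pi_i\rho_i(\theta)=\mathbb E\,Q_i(0)+\sum_{d=1}^2m_i^{(d)}\,\mathbb E\,D_i^{(d)}(0,1]. \tag{1}$$

The second term is Little's formula for the number of bikes riding away from $i$.

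## 4 The Joint Queueing Process

This section shows that two networks are locally ordered, and derives balance equations for their time averages.

Let $H\ge1$ tend to infinity with $N$. It may also depend on $\delta$. We observe the networks at an independent exponential time $\tau$ of mean $H$. For vector processes, write

$$\|g\|^2=\mathbb E\langle g(\tau),g(\tau)\rangle,\qquad \mathcal E(g)=\mathbb E\langle g(\tau),Lg(\tau)\rangle .$$

An omitted time argument is $\tau$. Lemma 1 gives, in every network and for every $h\ge0$,

$$\mathbb E\int h(\tau-t)\,D_i(dt)\le C\int h(u)\max(1,e^{-u})\,du. \tag{2}$$

**Lemma 2.** *(i) There is a function $\varepsilon(S)\to0$ such that, in every network, for all $j$ and $H\ge S$,*

$$\mathbb P\{Q_j>0\text{ throughout }[\tau-S,\tau]\}\le\varepsilon(S).$$

*(ii) Fix $S$ and take two networks with removal probabilities $\delta,\delta'$. As $\delta,\delta',1/H\to0$, uniformly in $N$,*

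$$\frac1N\sum_j\mathbb P\{\text{legs of both signs land at }j\text{ during }[\tau-S,\tau]\}\to0 .$$

**Proof:** Fix $j$ and measure time from $\tau$. Call a leg *active* if it leads to $j$ and is ridden in at least one of the networks considered. Given $S'$, number the active legs that begin after $-S'$ in order of their starting times.

Whether a given leg is the $k$th does not depend on its own riding time. So the law of the system is preserved if we redraw the riding time of the $k$th active leg, doing nothing when $k=0$ or there is no such leg. Perform $R+4$ redrawings, with independent indices uniform on $\{0,\dots,R\}$. Suppose that, from every outcome in an event $\mathcal A$, some adaptive choice of the indices leads into $\mathcal A'$ with probability at least $c_1$. Then

$$\mathbb P(\mathcal A)\le c_1^{-1}(R+1)^{R+4}\,\mathbb P(\mathcal A'). \tag{3}$$

Fix $\beta>0$ and $S_0\ge0$. By (A2), (A4) and (2), we can choose $S_1>\kappa$, then $S'>S_0$, then $R$, so that the following hold with probability at least $1-\beta$:

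- station $j$ has at least $K_j$ users in $(0,S_1]$, and at most $R$ in $(S_1,S_1+1]$;
- every active leg landing at or after $-S_0$ begins after $-S'$;
- at most $R$ active legs begin in $(-S',S_1+1]$.

We work with such outcomes.

To *postpone* a leg is to redraw it so that it ends after $S_1+1$. By (A4), this has probability bounded below. Up to time $S_1+1$, postponement acts as the removal of a bike. It therefore creates no ridden leg, and it changes nothing before the old landing time. We *clear* the station by postponing, one at a time, the active legs that land in $(0,S_1+1]$. This takes at most $R$ steps, preserves the history up to time $0$, and leaves $j$ empty on $[S_1,S_1+1]$.

(i) Take $S_0=0$ and $S\ge S_1$. If $Q_j>0$ on $[-S,0]$, clearing makes a nonempty period of length at least $S$ end in $(0,S_1]$. Ends of such periods are at least $S$ apart. Since $\tau$ is independent and exponential with mean $H\ge S$, this event has probability at most $CS_1/S$. By (3), the probability in (i) is at most $\beta+C(\beta)/S$.

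(ii) Take $S_0=S$. Suppose a positive leg $e$ and a negative leg $e'$ land at $j$ in $[-S,0]$. Postpone $e$. This leaves the second network unchanged and shrinks the first, so $e'$ is still negative. Postpone $e'$, after which $e$ is still positive, and then clear the station.

Some subinterval of $[S_1,S_1+1]$ of length $1/(R+1)$ contains no user. Redraw $e$ and $e'$ to land in it, which has probability bounded below by (A4). The second landing is an annihilation. By (3), the $j$th probability in (ii) is at most

$$\beta+C(\beta,S)\,\mathbb P\{\text{an annihilation occurs at }j\text{ in }(\tau,\tau+S_1+1]\}.$$

In the original time scale, the expected number of discrepancies present at time $0$ or created by time $t$ is at most $CN(1+(\delta+\delta')t)$. This also bounds the expected number of annihilations in $(0,t]$. Hence the last probability, averaged over $j$, is at most $C(S_1)(\delta+\delta'+1/H)$. ■

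Let $B_j^S(t)$ indicate that station $j$ is nonempty throughout $[t-S,t]$ in at least one of the two networks. If one network is closed, set $B_j^S(t)=1$ for $t<S$. By (C),

$$\mathbf 1\{Q_j(t)\ne Q_j'(t)\}\le B_j^S(t)+\#\{\text{discrepant landings at }j\text{ in }(t-S,t]\}. \tag{4}$$

Put $\omega(x)=\inf_{S\ge1}(\varepsilon(S)+Sx)$, so that $\omega(x)\ge x$ and $\omega(0+)=0$. For $\theta'\le\theta$, discrepant landings between $O(\theta,\delta)$ and $O(\theta',\delta)$ have rate $(\theta-\theta')\pi_j$. Thus (4) and monotonicity give

$$\mathbb P\{Q_j^{\theta,\delta}\ne Q_j^{\theta',\delta}\}\le C\omega(\theta-\theta'),\qquad \frac{\theta-\theta'}{2\kappa}\le\rho_j(\theta)-\rho_j(\theta')\le C\omega(\theta-\theta'). \tag{5}$$

In particular, $\rho_j$ is a bijection of $[0,\infty)$ with a Lipschitz inverse.

**Definition 2.** The *fluid equation* is

$$\frac{d}{dt}\rho_i(\vartheta_i(t))=\sum_jp_{ij}\big(\vartheta_j(t)-\vartheta_i(t)\big),\qquad \pi_i\rho_i(\vartheta_i(0))=C_i . \tag{6}$$

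In the variables $\rho_i(\vartheta_i)$, this is a Lipschitz differential equation, so it has a unique solution. The maximum principle gives $0\le\vartheta_i(t)\le2\kappa^3$. The bounded nonnegative function $N^{-1}\sum_i\pi_i\int_0^{\rho_i(\vartheta_i)}\rho_i^{-1}(x)\,dx$ has derivative $-\langle\vartheta,L\vartheta\rangle$. Since also $|\dot\vartheta|\le C|L\vartheta|$, we obtain

$$\int_0^\infty\langle\vartheta,L\vartheta\rangle\,dt\le C,\qquad \mathcal E(\vartheta)\le\frac CH,\qquad \|\vartheta(\cdot+u)-\vartheta\|^2\le\frac{Cu^2}H\quad(u\ge0). \tag{7}$$

We next average in time. For $1\le T\le H$, let $e_T(t)=T^{-1}e^{-t/T}\mathbf 1\{t\ge0\}$. Let $\pi_in_i(t)$ be the number of bikes docked at $i$ or riding toward $i$. Define

$$r=e_T*n,\qquad q=e_T*Q/\pi,\qquad a^{(d)}=e_T*D^{(d)}/\pi,\qquad a=a^{(1)}+a^{(2)},$$

$$s=q+m^{(1)}a^{(1)}+m^{(2)}a^{(2)},\qquad y=s-m^{(2)}a .$$

Thus $a$ is the observed throughput and $s$ is the observed content. In $O(\theta,\delta)$ their means are $\theta$ and $\rho(\theta)$. Since $|y_i|\le C(1+e_T*U_i)$, we have $\mathbb Ey_i^4\le C$ in every network.

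**Lemma 3.** *Let $\delta\le1/2$ and $\eta=T^{-1/2}+\delta$. The following hold in the closed network and in the open networks.*

*(i) There is a process $\zeta$ with $\|\zeta\|^2\le C\sigma_N(T)$ and*

$$\frac d{dt}(r-\zeta)=-L_\delta(a-\zeta-\theta). \tag{8}$$

*It is a stationary function of the primitives in the open case, and vanishes for $t\le0$ in the closed case.*

*(ii) If $\eta$ is small enough, then $\|a\|+\|r\|+\|s\|\le C$, and for every random vector $g$,*

$$\|L_\delta(a-\theta)\|\le CT^{-1/2},\qquad \mathcal E(a)\le C\eta,\qquad |\mathbb E\langle r-s,g\rangle|\le C\big(\eta\|g\|+\mathcal E(g)^{1/2}\big). \tag{9}$$

*(iii) For the closed network and a solution of (6),*

$$\mathbb E\langle r-\zeta-\rho(\vartheta),\,a-\zeta-\vartheta\rangle\le0. \tag{10}$$

**Proof:** *Step 1: the routing noise.* By reversibility, flow balance reads

$$dn=-L_\delta\big(D(dt)/\pi-\theta\,dt\big)+d\mathcal M ,$$

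where $\mathcal M$ is the martingale of routing choices, removals and insertions. Put

$$\zeta=e_T*X,\qquad X(t)=\int_{-\infty}^te^{-(t-u)L_\delta}\,d\mathcal M(u).$$

Then $\dot\zeta=-L_\delta\zeta+e_T*d\mathcal M$, which gives (8).

Let $L_\delta\phi=\mu\phi$ with $\langle\phi,\phi\rangle=1$. A departure from $i$ contributes to $N\langle\phi,\mathcal M\rangle$ the variance

$$v_i=(1-\delta)(P\phi^2)_i-(1-\delta)^2(P\phi)_i^2 .$$

Insertions contribute $\delta\theta N$ per unit time, and

$$\sum_i\pi_iv_i+\delta N=N\big(1-(1-\mu)^2\big)\le2\mu N .$$

If $\mu=0$, there is no noise in this mode. If $\mu>0$, the convolution of $e_T$ with $e^{-\mu t}\mathbf 1\{t\ge0\}$ has squared $L^2$ norm $1/(2\mu(1+\mu T))$. By (2),

$$\mathbb E\langle\phi,\zeta\rangle^2\le\frac C{N(1+\mu T)} .$$

Summing over the modes and using $L_\delta\ge L/2$ proves (i).

*Step 2: delays.* The norm $\|a\|$ is finite, by the moment bounds in the proof of Lemma 1. Let $b=a_i^{(d)}$ and $u\ge0$. Then $b(t)\ge e^{-u/T}b(t-u)$. Moreover, $\mathbb Eb(\tau-u)^2$ equals $\mathbb Eb(\tau)^2$ in the open case and $e^{-u/H}\mathbb Eb(\tau)^2$ in the closed case. Expanding the square gives

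$$\mathbb E\big(b(\tau)-b(\tau-u)\big)^2\le\frac{4u}T\,\mathbb E\,b(\tau)^2. \tag{11}$$

Let $\bar F_{ij}^{(d)}$ be the tail function of the riding time. Compensating the attributes of each leg yields

$$e_T*J_j/\pi_j=(1-\delta)\sum_{i,d}p_{ji}\,f_{ij}^{(d)}*a_i^{(d)}+\delta\theta+\xi_j ,$$

$$r_j=q_j+(1-\delta)\sum_{i,d}p_{ji}\,\bar F_{ij}^{(d)}*a_i^{(d)}+O(\delta)+\xi_j' ,$$

where $\xi_j,\xi_j'$ are martingale sums. A leg of duration $V$ enters these sums through kernels of squared $L^2$ norm at most $1/T$ and $V^2/T$, respectively. So (2) and (A4) give $\mathbb E\xi_j^2+\mathbb E\xi_j'^2\le C/T$.

By (11) and Minkowski's inequality, we may replace each convolution by the mass of its kernel times $a_i^{(d)}$. The error in norm is at most $CT^{-1/2}\|a\|$. Also, $D_j=J_j-dQ_j$ gives

$$|e_T*J_j-\pi_ja_j|\le\kappa/T. \tag{12}$$

With $\tilde r_j=q_j+\sum_{i,d}p_{ji}m_{ij}^{(d)}a_i^{(d)}$, it follows that

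$$\|L_\delta(a-\theta)\|\le CT^{-1/2}(1+\|a\|),\qquad \|r-\tilde r\|\le C\eta(1+\|a\|). \tag{13}$$

In particular, $\|r\|\le C(1+\|a\|)$ and $\mathcal E(a)\le C\eta(1+\|a\|)^2$. Finally,

$$\langle\tilde r-s,g\rangle=\frac1N\sum_{i,j,d}\pi_ip_{ij}m_{ij}^{(d)}a_i^{(d)}(g_j-g_i),$$

so the Cauchy–Schwarz inequality gives

$$|\mathbb E\langle\tilde r-s,g\rangle|\le C\|a\|\,\mathcal E(g)^{1/2}. \tag{14}$$

*Step 3: energy.* In the closed case, $x=r-\zeta-\rho(\vartheta)$ satisfies $x(0)=0$ and $\dot x=-L(a-\zeta-\vartheta)$. It is therefore orthogonal to constants, and $\Psi=\frac12\langle x,L^{-1}x\rangle\ge0$ is well defined. Since $\mathbb E\dot\Psi(\tau)=H^{-1}\mathbb E\Psi(\tau)\ge0$, we get (10).

In the open case, stationarity of $\langle r-\zeta,L_\delta^{-1}(r-\zeta)\rangle$ gives

$$\mathbb E\langle r-\zeta,\,a-\zeta-\theta\rangle=0. \tag{15}$$

In both cases $\mathbb E\langle r,a\rangle\le C(1+\|a\|)$. On the other hand, $s\ge ca$, so (13) and (14) imply

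$$\mathbb E\langle r,a\rangle\ge c\|a\|^2-C\eta^{1/2}(1+\|a\|)^2 .$$

Hence $\|a\|\le C$ for small $\eta$. Now (13) and (14) give (ii). ■

From here on, $o(1)$ denotes a quantity whose absolute value vanishes under the iterated limit

$$\lim_{T\to\infty}\ \limsup_{\delta,\delta'\to0}\ \limsup_{N\to\infty},$$

with any other parameters held fixed. For example, $\|\zeta\|=o(1)$ by (A5), and $\mathcal E(a)=o(1)$.

**Lemma 4.** *Fix $S\ge1$ and take two networks. There is a random vector $Z\ge0$ with $\mathbb E\langle Z,1\rangle=o(1)$ such that, coordinatewise at time $\tau$,*

$$(s-s')(a-a')\ge c(a-a')^2-Z, \tag{16}$$

$$(s-s')^2\le C(a-a')^2+C\,e_T*\mathbf 1\{Q\ne Q'\}+Z, \tag{17}$$

$$e_T*\mathbf 1\{Q\ne Q'\}\le e_T*B^S+CS|a-a'|+Z. \tag{18}$$

*Moreover, $\mathbb E\langle e_T*B^S,1\rangle\le C\varepsilon(S)+o(1)$.*

**Proof:** Let $\mathcal G_j$ be the event that all of the following hold:

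- $\tau>2T^2$;
- each network is empty at $j$ at some time in $[\tau-2T^2,\tau-T^2]$;
- the discrepant legs landing at $j$ in $[\tau-2T^2,\tau]$ all have one sign.

By Lemma 2 and the lack of memory of $\tau$, the average of $\mathbb P(\mathcal G_j^c)$ is $o(1)$. The same facts give the last assertion of the lemma.

Times before $\tau-T^2$ contribute at most $Ce^{-T}$ in norm to $q$, $a^{(d)}$ and $e_T*J$. We absorb their effect in $Z$. On $\mathcal G_j$, property (C) shows that the remaining parts of

$$q_j-q_j',\qquad a_j^{(1)}-a_j'^{(1)},\qquad a_j^{(2)}-a_j'^{(2)}$$

have a common sign. This proves (16) and (17) on $\mathcal G_j$.

On the same event and time range, the smoothed count of discrepant landings is $|e_T*(J_j-J_j')|$. By (12), this is at most $\pi_j|a_j-a_j'|+2\kappa/T$. Convolving (4) with $e_T$ multiplies that count by at most $Se^{S/T}$, which proves (18) on $\mathcal G_j$.

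Off $\mathcal G_j$, write $s-s'=m^{(2)}(a-a')+(y-y')$. All three inequalities hold if we add to $Z_j$ the term

$$\big(1+2|y_j-y_j'|^2+|y_j-y_j'|\,|a_j-a_j'|\big)\mathbf 1_{\mathcal G_j^c}.$$

Its average expectation is $o(1)$ by Hölder's inequality, because $y,y'$ are bounded in $L^4$ and $\|a\|,\|a'\|\le C$. ■

## 5 Limits of the Open Networks

This section shows that large-scale fluctuations do not build up as $\delta\to0$. We start with a variance bound for fixed $\delta$.

**Lemma 5.** *In $O(\theta,\delta)$, let*

$$X_i=\varphi_i(Q_i(0))+\int_{-\infty}^0h_i^{(0)}(t)Q_i(t)\,dt+\sum_{d=1}^2\int_{-\infty}^0h_i^{(d)}(t)\,D_i^{(d)}(dt),$$

*with deterministic $|\varphi_i|\le A$ and $|h_i^{(d)}(t)|\le A/(1+t^2)$. For every $\beta>0$ there are variables $\tilde X_i$ such that $\mathbb E(X_i-\tilde X_i)^2\le\beta^2$ for all $i$, and*

$$\operatorname{Var}\sum_ig_i\tilde X_i\le C(\beta,\delta,A)\sum_ig_i^2\qquad\text{for all }g\in\mathbb R^N .$$

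**Proof:** Let $\tilde X_i$ be the same functional of the network started empty at time $-S$. Follow individual discrepancies, letting the oldest one leave a station first. Each new leg of a discrepancy has a fresh destination and a fresh uniform variable. So a discrepancy at $j$, or riding toward $j$, is at $i$ after $k$ further legs with probability at most $(1-\delta)^kP^k(j,i)$.

First compare the stationary and truncated networks. The discrepancies are the bikes present at time $-S$, whose expected number is at most $C$ per station. Their expected total number of visits to $i$ is therefore at most $C/\delta$.

By monotonicity and stationarity, the expected number of discrepant landings and departures at $i$ in $(t,t+1]$ is nonincreasing in $t+S$. Hence it is at most $C/(\delta(t+S))$ for $t>-S$. With (4), this shows that $X_i-\tilde X_i\to0$ in $L^1$ as $S\to\infty$, uniformly in $i$ and $N$. The fourth moments in Lemma 1 upgrade this to $L^2$. Fix $S$ accordingly.

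The truncated network is a function of $N$ independent blocks. Block $j$ consists of the users at $j$ and the insertions toward $j$ during $[-S,0]$, with their itineraries. Put $F=\sum_ig_i\tilde X_i$, and let $F^{(j)}$ be its value when block $j$ is replaced by an independent copy. The Efron–Stein inequality [22] states that

$$\operatorname{Var}F\le\frac12\sum_j\mathbb E(F-F^{(j)})^2 .$$

Each arrival or insertion in either version of block $j$ creates at most two discrepancies, which start from $j$. The change in $\tilde X_i$ is at most $CA$ times the number of visits of discrepancies to $i$. Condition on the arrival and insertion times and apply Minkowski's inequality. This gives

$$\mathbb E(F-F^{(j)})^2\le C(S,A)\Big(\sum_{k\ge0}\big[(1-\delta)^k(P^kg^2)_j\big]^{1/2}\Big)^2\le C(S,A,\delta)\sum_{k\ge0}(1-\delta)^{k/2}(P^kg^2)_j .$$

Sum over $j$ and use (A3). ■

The operator $L$ has at most $2N\sigma_N(1/\mu)$ eigenvalues in $[0,\mu]$. Apply Lemma 5 with $X=s(0)$ and $g=\pi\phi/N$ for each corresponding normalized eigenvector $\phi$. By (A5), for fixed $\delta$ and $T$,

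$$\lim_{\mu\to0}\limsup_{N\to\infty}\|\Pi_\mu(s-\mathbb Es)\|=0. \tag{19}$$

The next theorem removes the dependence on $\delta$.

**Theorem 1.** *(Absence of Phase Separation) Assume (A1)–(A5) and fix $\theta$.*

*(i) In $O(\theta,\delta)$ we have $\|a-\theta\|=o(1)$. Moreover, $\mathbb E\langle s-\rho(\theta),g\rangle=o(1)$ for all random vectors $g$ with $\|g\|$ bounded and $\mathcal E(g)=o(1)$.*

*(ii) The open networks become independent of $\delta$:*

$$\lim_{\delta,\delta'\to0}\limsup_{N\to\infty}\frac1N\sum_i\mathbb P\{Q_i^{\theta,\delta}(0)\ne Q_i^{\theta,\delta'}(0)\}=0 .$$

**Proof:** *Step 1: comparing two removal probabilities.* Take $\delta<\delta'\le1/2$ with the same $\theta$. Write $\hat r=r-\zeta$ and $\hat a=a-\zeta-\theta$. By (8) and the stationarity of $\langle\hat r,L_{\delta'}^{-1}\hat r'\rangle$,

$$\mathbb E\langle\hat r,\hat a'\rangle+\mathbb E\langle L_\delta L_{\delta'}^{-1}\hat a,\hat r'\rangle=0 .$$

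Combining this with (15) for both networks gives

$$\mathbb E\langle\hat r-\hat r',\hat a-\hat a'\rangle=-\mathbb E\langle W\hat a,\hat r'\rangle,\qquad W=I-L_\delta L_{\delta'}^{-1}=(\delta'-\delta)PL_{\delta'}^{-1}.$$

On the eigenspace of $L$ with eigenvalue $\mu$, the operator $W$ has modulus at most $\min(1,2\delta'/\mu)$. In particular, $\mathcal E(W(a-\theta))\le\mathcal E(a)$. By Lemma 3, we may drop $\zeta,\zeta'$ and replace $r,r'$ by $s,s'$ on both sides, at a cost $o(1)$. Since $\mathbb Ea=\theta$, we may also center $s'$ on the right. Now (16) yields

$$c\|a-a'\|^2\le|\mathbb E\langle W(a-\theta),s'-\mathbb Es'\rangle|+o(1).$$

Split the spectrum at $\mu$ and $\sqrt{\delta'}$, where $\mu<\sqrt{\delta'}$. We obtain

$$c\|a-a'\|^2\le C\|\Pi_\mu(s'-\mathbb Es')\|+C\|(\Pi_{\sqrt{\delta'}}-\Pi_\mu)(a-\theta)\|+C\sqrt{\delta'}+o(1), \tag{20}$$

where the last term does not depend on $\mu$.

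*Step 2: finding a band with little variance.* Superscripts now show the removal probability. Fix $\beta\in(0,1)$. Choose $S\ge1$ with $\varepsilon(S)\le\beta^2$, and put $\gamma=\beta^2/S$.

Choose $T_1$ large and then $\delta_1\le\gamma^4$ small, so that Lemma 3(ii) applies and the following holds. At $T=T_1$, for each pair $\delta<\delta'\le\delta_1$, the $o(1)$ terms in (20) and in Lemma 4 are below $\gamma^2$ for large $N$.

Using (19) at $T=T_1$, choose recursively $0<\mu_l<\sqrt{\delta_l}$ with

$$\limsup_{N\to\infty}\|\Pi_{\mu_l}(s^{\delta_l}-\mathbb Es^{\delta_l})\|<\gamma^2, \tag{21}$$

and set $\delta_{l+1}=\mu_l^2$. Stop at $l_0=\lceil\gamma^{-4}\rceil$. The bands $(\mu_l,\sqrt{\delta_l}]$ are disjoint.

Let $\delta<\delta_{l_0}$. Since $\|a^\delta-\theta\|\le C$, its projection on one of these bands has norm at most $C\gamma^2$. The index $l$ of that band may depend on $N$ and $\delta$. Apply (20) with $\delta'=\delta_l$ and $\mu=\mu_l$, and then apply (17) and (18). For large $N$,

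$$\|a^\delta-a^{\delta_l}\|\le C\gamma,\qquad \|s^\delta-s^{\delta_l}\|\le C\beta. \tag{22}$$

*Step 3: longer time averages.* For $T\ge T_1$, the kernel $e_T$ is the convolution of $e_{T_1}$ with a probability measure. That measure has an atom $T_1/T$ at zero and density $(1-T_1/T)e_T$. By stationarity and convexity, (21) and (22) therefore hold for every $T\ge T_1$.

Since $L_{\delta_l}\ge\delta_{l_0}$, (9) gives $\|a^{\delta_l}-\theta\|\le CT^{-1/2}/\delta_{l_0}$. Thus, for $T\ge T_1$, $\delta<\delta_{l_0}$ and large $N$,

$$\|a^\delta-\theta\|\le C\beta+CT^{-1/2}/\delta_{l_0},\qquad \|\Pi_{\mu_{l_0}}(s^\delta-\mathbb Es^\delta)\|\le C\beta .$$

The second bound implies

$$|\mathbb E\langle s^\delta-\mathbb Es^\delta,g\rangle|\le C\beta\|g\|+C\big(\mathcal E(g)/\mu_{l_0}\big)^{1/2}.$$

As $\beta$ is arbitrary, (i) follows.

By (i), $\|a^\delta-a^{\delta'}\|=o(1)$. Take expectations in (18), use stationarity, and let $S\to\infty$ to obtain (ii). ■

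## 6 Fluid Limits and Equivalence of Ensembles

This section returns to the closed network, whose occupancies are $Q_i(t)$. At time $t$, we compare station $i$ with the same station in the open network whose constant fugacity equals $\vartheta_i(t)$.

**Theorem 2.** *(Fluid Limit) Assume (A1)–(A5). Let $\vartheta$ solve (6) with $\rho=\rho^\delta$, and let $H=H(N,\delta)\to\infty$ as $N\to\infty$, at any speed. Then*

$$\lim_{\delta\to0}\limsup_{N\to\infty}\frac1{NH}\sum_i\int_0^H\mathbb P\big\{Q_i(t)\ne Q_i^{\vartheta_i(t),\delta}(t)\big\}\,dt=0. \tag{23}$$

*Moreover, uniformly over deterministic functions $|\varphi_i|\le1$,*

$$\lim_{\delta\to0}\limsup_{N\to\infty}\frac1H\int_0^H\mathbb E\Big|\frac1N\sum_i\big[\varphi_i(Q_i(t))-\nu_i^{\vartheta_i(t),\delta}(\varphi_i)\big]\Big|\,dt=0. \tag{24}$$

**Proof:** Unmarked variables refer to the closed network. By (7) and (9), $\mathcal E(a-\vartheta)=o(1)$. So (9) and (10) give

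$$\mathbb E\langle s-\rho(\vartheta),a-\vartheta\rangle\le o(1).$$

Take an equally spaced grid $\{\theta^l\}$ of mesh $\Delta$ on $[0,\theta_0]$, and its partition of unity by piecewise linear hat functions. Let $\chi_l$ be the $l$th hat function evaluated at $\vartheta$. A superscript $l$ refers to $O(\theta^l,\delta)$. By (5),

$$\sum_l\mathbb E\langle s-\rho(\theta^l),\chi_l(a-\theta^l)\rangle\le C\omega(\Delta)+o(1). \tag{25}$$

We replace $\rho(\theta^l)$ and $\theta^l$ by $s^l$ and $a^l$. The error in the $l$th term is

$$\mathbb E\langle s-s^l,\chi_l(a^l-\theta^l)\rangle+\mathbb E\langle s^l-\rho(\theta^l),\chi_l(a-\theta^l)\rangle .$$

The first part is $o(1)$ by Theorem 1(i). For the second, fix $A\ge1$ and write

$$\chi_l(a-\theta^l)=g+\chi_l(a-A)^+,\qquad g=\chi_l(\min(a,A)-\theta^l).$$

The vector $g$ is bounded, and $\mathcal E(g)\le C\mathcal E(a)+C(A/\Delta)^2\mathcal E(\vartheta)=o(1)$. By Theorem 1(i), it contributes $o(1)$.

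For the remainder, use

$$s^l-\rho(\theta^l)=m^{(2)}(a^l-\theta^l)+(y^l-\mathbb Ey^l).$$

The first summand is $o(1)$ in norm, and the second is bounded in $L^4$. The average probability of $\{a_i>A\}$ is at most $C/A^2$. Hölder's inequality therefore bounds the contribution of $\chi_l(a-A)^+$ by $CA^{-1/2}+o(1)$. Since $A$ is arbitrary, the whole replacement error is $o(1)$.

Now (25) and (16) give

$$\sum_l\mathbb E\langle\chi_l,(a-a^l)^2\rangle\le C\omega(\Delta)+o(1).$$

Apply (18) to each pair. By monotonicity, all the indicators $B^S$ are bounded by the one for the closed network and $O(\theta_0,\delta)$. Hence

$$\sum_l\mathbb E\langle\chi_l,e_T*\mathbf 1\{Q\ne Q^l\}\rangle\le C\varepsilon(S)+CS\omega(\Delta)^{1/2}+o(1).$$

We may remove $e_T$ from the left side. Indeed, for any process $0\le F\le1$ and $u\ge0$,

$$\mathbb E\langle\chi_l(\tau),F(\tau-u)\rangle\ge e^{-u/H}\,\mathbb E\langle\chi_l(\tau+u),F(\tau)\rangle,$$

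and $\|\chi_l(\cdot+u)-\chi_l\|\to0$ as $N\to\infty$, by (7). Using (5) to pass from $\theta^l$ back to $\vartheta_i(\tau)$, we find

$$\frac1N\sum_i\mathbb P\{Q_i(\tau)\ne Q_i^{\vartheta_i(\tau),\delta}(\tau)\}\le C\varepsilon(S)+CS\omega(\Delta)^{1/2}+C\omega(\Delta)+o(1).$$

The left side does not depend on $T$. Take the iterated limit, then let $\Delta\to0$ and $S\to\infty$. The uniform density on $[0,H]$ is at most $e$ times the density of $\tau$, so (23) follows.

For (24), use (23) and (5) to replace $Q_i(t)$ by $Q_i^l(t)$, where $\theta^l$ is the grid point nearest to $\vartheta_i(t)$. For each $t$, this divides the stations into finitely many deterministic groups. Apply Lemma 5 to each group, with $g_i=1/N$ on the group and zero elsewhere. Finally let $\Delta\to0$. ■

**Theorem 3.** *(Equivalence of Ensembles) Assume (A1)–(A5). Let $\theta^*=\theta^*(N,\delta)$ be the unique solution of the fleet equation*

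$$\sum_i\pi_i\rho_i^\delta(\theta^*)=M. \tag{26}$$

*Then*

$$\lim_{\delta\to0}\limsup_{N\to\infty}\limsup_{H\to\infty}\frac1{NH}\sum_i\int_0^H\mathbb P\{Q_i(t)\ne Q_i^{\theta^*,\delta}(t)\}\,dt=0 .$$

*In the same order of limits, (24) holds with $\theta^*$ in place of $\vartheta_i(t)$.*

**Proof:** Fix $N$ and $\delta$. The function $\vartheta$ is bounded and Lipschitz, so (7) implies $\langle\vartheta(t),L\vartheta(t)\rangle\to0$. By irreducibility, every limit point of $\vartheta(t)$ is constant. Equation (6) conserves $\sum_i\pi_i\rho_i(\vartheta_i)=M$, so $\vartheta(t)\to\theta^*$.

By (5), replacing $\vartheta_i(t)$ with $\theta^*$ does not change the upper limits as $H\to\infty$. For each of the two assertions, choose $H(N,\delta)\ge N$ at which that upper limit is attained within $1/N$, and apply Theorem 2. ■

## 7 Performance Analysis

This section shows how to evaluate the laws $\nu_i^{\theta,\delta}$ in Theorem 3.

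On a sparse network they can be computed locally. Keep only the stations within graph distance $\ell$ of $i$. Remove bikes that leave this ball, and keep all insertions toward it. This gives a subnetwork of $O(\theta,\delta)$. Iterating its traffic equation shows that its landing rate at $i$ is at least $\theta\pi_i(1-(1-\delta)^\ell)$. By (4), its occupancy at $i$ differs from $Q_i^{\theta,\delta}$ with probability at most $C\omega((1-\delta)^\ell)$. For a prescribed accuracy, both $\delta$ and $\ell$ can thus be held fixed as $N$ grows. The rest of the system enters only through $\theta^*$.

When trips are dispersed, one station suffices. In $O(\theta,1)$, station $i$ is isolated and receives bikes as a Poisson process of rate $\theta\pi_i$, independent of its users.

**Theorem 4.** *(Poisson Hypothesis) Assume (A1)–(A4) and $\max_{i,j}p_{ij}\to0$. Let $\theta^\circ$ solve (26) with $\delta=1$, and put $\nu_i^\circ=\nu_i^{\theta^\circ,1}$. Then*

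$$\lim_{N\to\infty}\limsup_{H\to\infty}\frac1N\sum_i\sum_{k=0}^{K_i}\Big|\frac1H\int_0^H\mathbb P\{Q_i(t)=k\}\,dt-\nu_i^\circ(k)\Big|=0 .$$

**Proof:** Condition (A5) holds by Remark 1. Fix $\delta<1$ and $\theta$, and take any sequence of stations $j=j(N)$ in $O(\theta,\delta)$. Let $h\ge0$ be a step function supported in $[-S,0]$, and put

$$\psi_i^{(d)}(t)=\int\big(1-e^{-h(t+v)}\big)f_{ij}^{(d)}(v)\,dv,\qquad \Lambda=(1-\delta)\sum_{i,d}p_{ij}\int\psi_i^{(d)}\,dD_i^{(d)} .$$

By Lemma 1,

$$\mathbb E\Lambda=(1-\delta)\theta\pi_j\int(1-e^{-h(t)})\,dt .$$

By (A4), the functions $\psi_i^{(d)}$ satisfy the hypothesis of Lemma 5. Since $\sum_ip_{ij}\le\kappa^2$ and $\sum_ip_{ij}^2\to0$, that lemma gives $\Lambda-\mathbb E\Lambda\to0$ in $L^2$.

Let $\mathcal F$ be generated by all user arrivals and by the starting and landing times of the inserted legs. To a class $d$ departure from $i$ at time $t$, attach the factor

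$$\frac{\exp\big(-h(\text{landing time})\,\mathbf 1\{\text{the leg is ridden and leads to }j\}\big)}{1-(1-\delta)p_{ij}\psi_i^{(d)}(t)} .$$

Given $\mathcal F$, the running product of these factors is a martingale of mean one. Stop it when the running value of $\Lambda$ exceeds $\mathbb E\Lambda+1$. The stopped martingale is uniformly bounded, and the probability of stopping tends to zero. The product of all denominators is $\exp(-\Lambda(1+O(\max p_{ij})))$.

Hence the conditional Laplace functional of the non-inserted landings at $j$, evaluated at $h$, differs from $e^{-\mathbb E\Lambda}$ by a quantity tending to zero in probability. The inserted landings are $\mathcal F$-measurable, Poisson of rate $\delta\theta\pi_j$, and independent of $U_j$. So, on any fixed partition of $[-S,0]$ into intervals, the landing counts are asymptotically those of a Poisson process of rate $\theta\pi_j$ independent of $U_j$.

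Take a fine partition with $-1$ as an endpoint. With probability close to one, no interval contains both a user and a landing. By Lemma 2(i), the station is empty at some time in $[-S,-1]$, except with probability $\varepsilon(S-1)$. On these events, the counts and $U_j$ determine $Q_j(0)$ and $D_j^{(2)}(-1,0]$. The same statements hold in $O(\theta,1)$.

The laws of this pair in the two networks therefore merge in total variation. By the fourth moment bound of Lemma 1, so do the means. Since the total departure rate is $\theta\pi_j$ in both networks,

$$\max_j\Big(\|\nu_j^{\theta,\delta}-\nu_j^{\theta,1}\|_{TV}+|\rho_j^\delta(\theta)-\rho_j^1(\theta)|\Big)\to0 .$$

By (5), the convergence is uniform in $\theta\le\theta_0$, and $\theta^*(N,\delta)-\theta^\circ\to0$. Apply Theorem 3 and let $\delta\to0$. ■

Suppose, in the setting of Theorem 4, that $M>0$ and that $U_i$ is renewal with rate $\lambda_i$ and generic interarrival time $u_i$. For $b_i=\theta\pi_i>0$, define numbers $w_{i,k}$ by

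$$G_i(z)=\mathbb E\,e^{-b_i(1-z)u_i},\qquad \sum_{k\ge0}w_{i,k}z^k=\frac{G_i(z)}{G_i(z)-z}.$$

In $O(\theta,1)$, the free docks form a classical $GI/M/1/K_i$ queue. The occupancy $X$ seen by successive users moves to $\min((X-1)^++Y,K_i)$, where $Y$ has generating function $G_i$. Its balance equations give $\mathbb P\{X\le k\}=w_{i,k}/w_{i,K_i}$. Equating upward and downward crossing rates then gives

$$\nu_i^{\theta,1}(k)=\frac{\lambda_i(w_{i,k+1}-w_{i,k})}{b_i\,w_{i,K_i}},\qquad 0\le k<K_i .$$

At $\theta=\theta^\circ$, this yields the following long-run measures of the closed system. Their errors vanish on average over stations.

**(1)** Station $i$ is empty with probability

$$\frac{\lambda_i(w_{i,1}-1)}{b_i\,w_{i,K_i}} .$$

**(2)** Station $i$ is full with probability

$$F_i=1-\frac{\lambda_i}{b_i}\Big(1-\frac1{w_{i,K_i}}\Big).$$

**(3)** The mean number of bikes docked at station $i$ is $\bar Q_i=\sum_kk\,\nu_i^{\theta,1}(k)$.

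The value $\theta^\circ$ is the unique root of

$$\sum_i\Big(\bar Q_i+b_i\big[m_i^{(1)}(1-F_i)+m_i^{(2)}F_i\big]\Big)=M .$$

In this regime the riding times enter only through their means, while the interarrival laws enter through the transforms $G_i$.

## 8 Concluding Remarks

Under (A1)–(A5), a large closed bike sharing system retains the main practical consequence of a product form. One scalar, fixed by the fleet size, connects each neighborhood to the rest of the network. Before equilibrium is reached, this scalar varies across stations and follows the fluid equation (6).

Reversibility and the common routing matrix are essential to the proof, because they make the operator in (8) self-adjoint. The following problems remain outside the present results:

- treating nonreversible routing, or a separate deflection matrix as in [1];
- finding rates of convergence in $N$ and $\delta$;
- allowing bounded or deterministic riding times; and
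- identifying the fluctuations around the fluid equation.
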